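# Blind Extraction of Circular Constant-Modulus Sources Based on First-Order Statistics: No Spurious Attractors in Noiseless Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional-mean extractor of Zarzoso, Martín-Clemente and Hornillo-Mellado averages the whitened observations over the positive support of its own output. Its natural complex extension is the least-squares constant modulus algorithm (LS-CMA). This work determines the global behavior of that iteration for noiseless invertible mixtures of any number $n$ of independent constant-modulus sources with uniformly distributed phases. With exact expectations, the underlying amplitude cost has no spurious local minimum. Moreover, from almost every starting point, the iteration converges to the source that is strongest in the initial output, however small its advantage. Both statements also hold for the original real algorithm with independent sinusoidal sources, although they fail for three binary sources. With $T\ge Cn^3\log^2 n$ independent snapshots, where $C$ is an absolute constant, every local minimum of the complex sample cost recovers a source exactly, with high probability.

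*Keywords:* Independent component analysis, conditional statistics, constant modulus algorithm, global convergence.

## 1. Introduction

Independent component analysis (ICA) usually relies on fourth-order statistics, but cheaper rules exist. The method of [1] averages the whitened observations over an estimate of the positive support of a source, and then re-estimates that support from the output. The same iteration performs L1-norm principal component analysis [2, 3]. Two questions left open in [1] are how it behaves without prior information and how it extends to complex data. The complex extension turns out to be Agee's LS-CMA [4], which decreases the amplitude cost $\mathrm E\{(|y|-1)^2\}$. Both questions therefore lead to the global convergence of that algorithm.

For the quartic cost $\mathrm E\{(|y|^2-1)^2\}$, the absence of spurious minima is classical and follows from the additivity of cumulants [5, 6]. The amplitude cost has no such algebra. In the real case it is well behaved for a class of unimodal sub-Gaussian densities [7], and has false minima for binary sources [8]. For LS-CMA, the closest analysis computes the gain per iteration against one constant-modulus interferer or against Gaussian interference [9]. To our knowledge, no global result covers an arbitrary number of constant-modulus sources. The same functional appears in Khinchine inequalities. For variables uniform on spheres in dimension at least three it is Schur-monotone in the source powers [10, 11]. That property fails on the circle, where the known results concern global extrema [12–14].

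Section 2 derives the complex extractor and states the two theorems, both for noiseless mixtures of sources that are uniform on the unit circle. Section 3 proves the two inequalities that make every mixture of such sources unstable. Section 4 deduces that, with exact expectations, almost every trajectory captures the initially dominant source. Section 5 treats finite samples. Section 6 discusses the real case and the limits of the results, and Section 7 concludes.

## 2. Complex Source Extraction Based on the Conditional Mean

Let $\mathbf x(t)=\mathbf A\mathbf s(t)$, where $\mathbf A\in\mathbb C^{n\times n}$ is invertible and $n\ge2$. We use two assumptions, the second only for finite samples:

A1) The sources $s_1,\dots,s_n$ are independent and uniformly distributed on the unit circle.

A2) The snapshots $\mathbf s(1),\mathbf s(2),\dots$ are i.i.d.

Let $\mathbf z$ be the whitened observation and $y=\mathbf w^{\mathrm H}\mathbf z$ the output, with $\mathbf w\neq\mathbf 0$. The set $\{\operatorname{Re}y>0\}$ plays the role of the positive support.

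**Proposition 1.** *Under A1, $\mathrm E\{\mathbf z\mid\operatorname{Re}y>0\}=\frac2\pi\mathrm E\{\mathbf z\,y^*/|y|\}$.*

*Proof.* Since $\mathbf z$ and $e^{i\theta}\mathbf z$ have the same law, $\mathrm E\{\mathbf z\,1_{\operatorname{Re}y>0}\}=\mathrm E\{\mathbf z\,e^{i\theta}1_{\operatorname{Re}(e^{i\theta}y)>0}\}$. The average of $e^{i\theta}1_{\operatorname{Re}(e^{i\theta}y)>0}$ over $\theta$ is $y^*/(\pi|y|)$, and $P(\operatorname{Re}y>0)=1/2$. $\square$

Up to scale, the new output is thus the least-squares fit of $\omega=y/|y|$ by a linear form in the observations. This is LS-CMA. In terms of the global vector $\mathbf g$, defined by $y=\mathbf g^{\mathrm H}\mathbf s$, the iteration and its cost do not depend on $\mathbf A$:

$$\mathbf g^+=\mathrm E\{\mathbf s\mathbf s^{\mathrm H}\}^{-1}\mathrm E\{\mathbf s\,\omega^*\},\qquad L(\mathbf g)=\mathrm E\{(|\mathbf g^{\mathrm H}\mathbf s|-1)^2\}.\tag{1}$$

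If $y=0$, then $\omega$ may be any number of modulus one. The sample versions replace $\mathrm E$ by the average $\hat{\mathrm E}$ over $T$ snapshots and are marked by a hat. The vectors $e^{i\theta}\mathbf e_j$, where $\mathbf e_j$ is a canonical basis vector, are called *separating*.

**Theorem 1.** *Assume A1 and exact expectations.*

*(a) The local minimizers of $L$ are exactly the separating vectors.*

*(b) For Lebesgue-almost every initial $\mathbf g\in\mathbb C^n$, iteration (1) converges to $(g_j/|g_j|)\mathbf e_j$, where $j$ maximizes the initial modulus $|g_j|$.*

**Theorem 2.** *Assume A1–A2.*

*(a) There is an absolute constant $C$ such that, if $T\ge Cn^3\log^2n$, then with probability at least $1-e^{-n}$ the local minimizers of $\hat L$ are exactly the separating vectors.*

*(b) Fix $n$ and an initial vector for which Theorem 1(b) holds. Almost surely, for all sufficiently large $T$, the sample iteration converges to a vector that separates the same source exactly.*

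## 3. Theoretical Stability Analysis

The norm $F(\mathbf g)=\mathrm E|\mathbf g^{\mathrm H}\mathbf s|$ is a symmetric function of the moduli $a_j=|g_j|$. It is $C^1$ away from the origin because $P(y=0)=0$, and (1) reads $\mathbf g^+=\nabla F(\mathbf g)$. The phases of $\mathbf g$ therefore never change, and the moduli follow $\mathbf a^+=\nabla F(\mathbf a)$.

Write $S=\sum_ja_js_j$ and $\mu=\mathrm E|S|^{-1}$. Let $F_j$ and $\mathbf H=[F_{ij}]$ denote derivatives in the real variables $a_j$. Homogeneity gives $\mathbf H\mathbf a=\mathbf 0$.

A nonnegative unit vector $\mathbf a$ is *stationary* if $\nabla F(\mathbf a)=\lambda\mathbf a$, in which case $\lambda=F(\mathbf a)$. It is *unstable* if $\mathbf v^{\mathrm T}\mathbf H\mathbf v>\lambda$ for some real unit vector $\mathbf v\perp\mathbf a$ that vanishes wherever $\mathbf a$ does.

We will use Sawa's inequality [12],

$$F(\mathbf a)\ge\tfrac{\sqrt\pi}2\|\mathbf a\|,\qquad \tfrac{\sqrt\pi}2>0.886,\tag{2}$$

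and the standard Bessel bounds [15] (the maximum of $|J_2|$ is $0.486\ldots$)

$$|J_0(t)|\le\sqrt{2/(\pi t)},\qquad |J_2(t)|\le\bar J(t)\stackrel{\text{def}}=\min\{t^2/8,\,1/2\}.\tag{3}$$

Let $\mathcal E$ be the set of vectors having exactly two nonzero entries, of equal modulus.

**Lemma 1.** *$F$ is $C^2$ outside $\mathcal E\cup\{\mathbf 0\}$, and there $\mathbf H$ is positive definite on $\mathbf a^\perp$. If $\mathbf v$ is real and vanishes wherever $\mathbf a$ does, then*

$$\mathbf v^{\mathrm T}\mathbf H\mathbf v+\sum_{a_j>0}v_j^2F_j/a_j=\mathrm E\{|\mathbf v^{\mathrm T}\mathbf s|^2/|S|\}.\tag{4}$$

*In particular, $F_{jj}+F_j/a_j=\mu$ whenever $a_j>0$.*

*Proof.* Fourier inversion bounds $\mathrm E|S|^{-5/4}$ by a constant times $\int_0^\infty t^{1/4}\prod_j|J_0(a_jt)|\,\mathrm dt$. By (3), this is locally bounded wherever three entries are nonzero. At the other points considered, $|S|$ is locally bounded away from zero. Hence $|S|^{-1}$ is locally uniformly integrable, and $F$ may be differentiated twice under the expectation.

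With $V=\mathbf v^{\mathrm H}\mathbf s$, the second derivative along $\mathbf v\in\mathbb C^n$ is $\mathrm E\{(\operatorname{Im}VS^*)^2/|S|^3\}$. For real $\mathbf v$ it vanishes only if $v_ia_j=v_ja_i$ for all $i,j$. The second derivatives along $\mathbf v$ and $i\mathbf v$ add up to the right side of (4). The one along $i\mathbf v$ equals $\sum v_j^2F_j/a_j$, since $|a_j+i\tau v_j|=a_j+\tau^2v_j^2/(2a_j)+O(\tau^4)$. $\square$

The analysis rests on one auxiliary function. Let $R$ be a nonzero weighted sum of sources, let $f$ be the density of $\operatorname{Re}R$, and put

$$\Phi(x)=\mathrm E|x+R|,\qquad I(x)=\Phi'(x)/x-\Phi''(x),\qquad x>0.$$

From now on, $\theta$ inside an expectation is an independent uniform angle. Rotational invariance gives $\Phi(x)=\frac\pi2\mathrm E|x\cos\theta+\operatorname{Re}R|$. Hence $\Phi'$ is absolutely continuous, and

$$\Phi''(x)=\pi\mathrm E\{f(x\cos\theta)\cos^2\theta\},\qquad \Phi'(x)/x=\pi\mathrm E\{f(x\cos\theta)\sin^2\theta\},\tag{5}$$

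the second identity following by parts. Subtracting, and then conditioning on $|R|$,

$$I(x)=2\int_0^1f(xv)\frac{1-2v^2}{\sqrt{1-v^2}}\,\mathrm dv=\frac1x\mathrm E\,\kappa(|R|/x),\tag{6}$$

where

$$\kappa(\rho)=\mathrm E\Big\{\frac{1-2\rho^2\cos^2\theta}{\sqrt{1-\rho^2\cos^2\theta}}\,1_{|\rho\cos\theta|<1}\Big\}.$$

Parseval's identity gives $\mathrm E|1+rs_1|=\sum_m\binom{1/2}m^2r^{2m}$ for $r\le1$. Applying the definition of $I$ to $R=\rho s_1$ yields

$$\kappa(\rho)=\begin{cases}\sum_m(1-4m^2)\binom{1/2}m^2\rho^{2m}\le1-\frac34\rho^2,&\rho<1,\\[2pt] -\sum_m4m(m-1)\binom{1/2}m^2\rho^{1-2m}<0,&\rho>1.\end{cases}\tag{7}$$

Let $I_j$ be the value of $I(a_j)$ for $R=S-a_js_j$. If at least four entries of $\mathbf a$ are nonzero, Lemma 1 and Fourier inversion in (6) give, for $a_j>0$,

$$I_j=\frac{F_j}{a_j}-F_{jj}=\frac{2F_j}{a_j}-\mu=\int_0^\infty J_2(a_jt)\prod_{i\ne j}J_0(a_it)\,\mathrm dt.\tag{8}$$

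At a stationary point all these $I_j$ coincide. The curvature toward the strongest source can therefore be computed from the weakest one, for which the integral is easiest to bound.

### 3.1. Mixtures of five or more sources

**Lemma 2.** *For $p\ge4$,*
$$\Psi(p)\stackrel{\text{def}}=\int_0^\infty\bar J(t)|J_0(t)|^p\,\mathrm dt\le0.88\,(p+1)^{-3/2}.$$

*Proof.* Let $t_0=2.404\ldots$ be the first zero of $J_0$. On $[0,t_0]$ its alternating series gives $0\le J_0(t)\le(1-t^2/8)^2$. This interval contributes at most

$$\sqrt2\int_0^1u^{1/2}(1-u)^{2p}\,\mathrm du\le\frac{\sqrt\pi}4\Big(p+\frac12\Big)^{-3/2},$$

where we substituted $u=1-e^{-v}\le v$.

For the tail, write $J_0+iY_0=\varrho e^{i\vartheta}$. It is classical that $\varrho^2\le2/(\pi t)$, $\vartheta'=2/(\pi t\varrho^2)$, $\vartheta(t_0)=\pi/2$ and $\vartheta(t)-t\to-\pi/4$ (see [15], in particular §13.74). Thus $\vartheta'\ge1$ and $t\ge\vartheta+\pi/4$, so that

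$$\int_{t_0}^\infty J_0^4\,\mathrm dt\le\frac4{\pi^2}\int_0^\infty\frac{\sin^4u}{(u+3\pi/4)^2}\,\mathrm du\le\frac4{\pi^2}\int_0^\infty\frac{3/8}{(u+3\pi/4)^2}\,\mathrm du=\frac2{\pi^3}.$$

The second inequality follows from two integrations by parts. Indeed, the weight is convex, and $\sin^4u-3/8$ is the second derivative of $-\frac14\sin^2u+\frac1{64}\sin^22u$, which is nonpositive and has a double zero at $0$.

Finally, $|J_0|<0.52$ on the tail, and $(p+1)^{3/2}0.52^{p-4}$ decreases for $p\ge4$. Therefore

$$(p+1)^{3/2}\Psi(p)\le\frac{\sqrt\pi}4\Big(\frac{10}9\Big)^{3/2}+\frac{5^{3/2}}{\pi^3}<0.5191+0.3607<0.88.\qquad\square$$

**Proposition 2.** *If $\mathbf a=(a_1,\dots,a_k)$ with $a_1\ge\dots\ge a_k>0$ and $k\ge5$, then $I_k\le0.88\,a_1^2/\|\mathbf a\|^3$.*

*Proof.* Scale so that $a_1=1$, and put $x=a_k$ and $\sigma=\|\mathbf a\|$. We use Hölder's inequality in the manner of Haagerup and Ball [16, 17], with exponents kept at or above four. By continuity there is $\ell\ge a_4$ such that

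$$\sum_{i<k}\min\{a_i^2/\ell^2,1\}=4.$$

Set $p_i=4\max\{1,\ell^2/a_i^2\}$ for $i<k$, and $b_i=\max\{a_i,\ell\}$ for $i\le4$. Then $\sum1/p_i=1$, $x\le b_4=\ell$ and $\sigma^2=x^2+\sum_{i\le4}b_i^2$. Since $\bar J(xt)\le\bar J(a_it)$, eqn. (8) gives

$$I_k\le\prod_{i<k}\big(\Psi(p_i)/a_i\big)^{1/p_i}.\tag{9}$$

For $a_i\le\ell$, Lemma 2 gives

$$\frac{\Psi(p_i)}{a_i}\le\frac{0.88\,a_i^2}{(4\ell^2+a_i^2)^{3/2}}\le\frac{0.88}{5^{3/2}\ell}.\tag{10}$$

*Case 1: $\ell\ge1$.* Here $\sigma^2=4\ell^2+x^2\le4\ell^2+a_i^2$ for every $i$. The claim follows from (9) and the first bound in (10).

*Case 2: $0.07\le\ell<1$.* Use (10) when $a_i\le\ell$, and Lemma 2 with $p_i=4$ otherwise. This gives

$$\sigma^3I_k\le\frac{0.88}{5^{3/2}}\,Q,\qquad Q=\frac{(1+b_2^2+b_3^2+2b_4^2)^{3/2}}{(b_2b_3b_4)^{1/4}}.$$

The function $\log Q$ is convex in the variables $\log b_i$. With $\beta=0.07$, its maximum over $1\ge b_2\ge b_3\ge b_4\ge\beta$ is therefore attained at $(1,1,1)$, $(1,1,\beta)$, $(1,\beta,\beta)$ or $(\beta,\beta,\beta)$. The first value of $Q$ is $5^{3/2}>11$. The others are below $10.2$, $10.9$ and $7.6$.

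*Case 3: $\ell<0.07$ and $\sigma^2\le2.2$.* The sum $R=S-xs_k$ contains a term of modulus one. Conditioning on its other terms gives $P(|R|\le r)\le\pi^{-1}\arcsin r\le1.001\,r/\pi$ for $r\le x$. By (6) and (7),

$$I_k\le\frac{1.001}\pi\int_0^1\Big(1-\frac34\rho^2\Big)\mathrm d\rho<0.24.$$

Hence $\sigma^3I_k<0.79$.

*Case 4: $\ell<0.07$ and $\sigma^2>2.2$.* Now $b_2^2+b_3^2>1.19$, so $b_2=a_2$ and $b_3=a_3$. Put $q=a_2a_3$. From $a_2^2+a_3^2\le1+q^2$ we get $\sigma^2\le2.01+q^2$ and $0.19\le q^2\le1$. Keep only three factors $J_0$ in (8) and apply (3):

$$I_k\le\Big(\frac2\pi\Big)^{3/2}\sqrt{\frac xq}\int_0^\infty\bar J(u)u^{-3/2}\,\mathrm du\le\frac{0.127}{\sqrt q},$$

the integral being $2\sqrt2/3$. Thus $\sigma^3I_k\le0.127\,(2.01+q^2)^{3/2}q^{-1/2}$. This bound is convex in $\log q$ and is below $0.67$ at both endpoints. $\square$

### 3.2. Mixtures of at most four sources

With fewer sources, absolute values lose too much in (8). We compare the two strongest sources instead.

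**Proposition 3.** *Let $\mathbf a=(a,b,c,d)$ with $a\ge b\ge c\ge d\ge0$ and $b>0$. If $a>b$, then $F_1/a>F_2/b$. If $a=b$ and $c>0$, then $F_{11}-F_{12}>F_1/a$.*

*Proof.* Take $R=cs_3+ds_4$ and $\phi(u)=\Phi(\sqrt u)$, so that $\phi''(u)=-I(\sqrt u)/(4u)$. Then $F=\mathrm E\,\phi(U)$ with $U=a^2+b^2+2ab\cos\theta$. For $a>b$, differentiation and an integration by parts in $\theta$ give

$$\frac{F_1}a-\frac{F_2}b=(a^2-b^2)D(a,b),\tag{11}$$

where

$$D(a,b)=\mathrm E\Big\{\frac{I(\sqrt U)}U\sin^2\theta\Big\}=\frac1{4\pi a^2b^2}\int_0^\infty W_{a,b}(u)\frac{I(\sqrt u)}u\,\mathrm du,$$

$$W_{a,b}(u)=\big[(u-(a-b)^2)((a+b)^2-u)\big]_+^{1/2}.$$

If $c=0$, then $I(x)=1/x$ and the claim follows. Otherwise scale so that $c=1$. We show in three steps that $D(a,b)>0$ for all $a\ge b\ge1$.

*Step 1: $I$ changes sign at most once, from negative to positive.* Put $z_0=1-d$. For $d>0$, the convolution of two arcsine densities is a complete elliptic integral. In terms of the arithmetic-geometric mean,

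$$\frac1{\pi f(z)}=\begin{cases}\operatorname{AGM}\big(\sqrt{(1+d)^2-z^2},\sqrt{z_0^2-z^2}\big),&0\le z<z_0,\\[2pt] \operatorname{AGM}\big(2\sqrt d,\sqrt{z^2-z_0^2}\big),&z_0<z<1+d.\end{cases}\tag{12}$$

So $f$ increases on $(0,z_0)$ and is nonincreasing afterwards, which is also true for $d=0$. Each level set $\{z>0:f(z)>\tau\}$ is then an interval with endpoints $\alpha_\tau\le z_0\le\beta_\tau$. By (6), for $x\ne z_0$,

$$I(x)=\frac2{x^2}\int_0^\infty\Big[\beta_\tau(x^2-\beta_\tau^2)_+^{1/2}-\alpha_\tau(x^2-\alpha_\tau^2)_+^{1/2}\Big]\mathrm d\tau.$$

This is nonpositive for $x<z_0$. For $x>z_0$, the bracket divided by $(x^2-z_0^2)^{1/2}$ is nondecreasing in $x$. Hence there is $u_0\in[0,\infty]$ such that $I(\sqrt u)\le0$ for almost every $u<u_0$ and $I(\sqrt u)>0$ for $u>u_0$.

*Step 2: $D(1,1)>0$.* Let $Y/4$ have the $\mathrm{Beta}(3/2,3/2)$ law, and let $Z=|R|^2\le4$. By (6),

$$2D(1,1)=\mathrm E\,\Delta(Z),\qquad \Delta(z)=\mathrm E\{\kappa(\sqrt{z/Y})\,Y^{-3/2}\}.$$

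The exchange of expectations is valid because the same average of $|\kappa|$ is $O(1+|\log z|)$.

The continuous function $\Delta$ can be evaluated by Mellin transform, as is usual for short planar walks [18]. For $-1/2<\operatorname{Re}w<0$, beta integrals give

$$\int_0^\infty\kappa(\sqrt u)u^{-w-1}\mathrm du=\frac{\Gamma(-w)\Gamma(w+\frac32)}{\Gamma(1+w)\Gamma(\frac32-w)},\qquad \mathrm E\,Y^{-3/2-w}=\frac{4^{-w}\Gamma(-w)}{2\sqrt\pi\,\Gamma(\frac32-w)}.$$

Consequently,

$$\Delta(z)=\frac1{2\pi i}\int_{\operatorname{Re}w=-1/4}\frac{\Gamma(-w)^2\Gamma(w+\frac32)}{2\sqrt\pi\,\Gamma(1+w)\Gamma(\frac32-w)^2}\Big(\frac z4\Big)^w\mathrm dw.$$

For $z\le4$, the reflection and Stirling formulas bound the integrand by $O(|w|^{-5/2})$, uniformly on the lines $\operatorname{Re}w=m-1/4$, $m=0,1,\dots$. Moving the contour across the double poles at $w=0,1,\dots$ gives

$$\Delta(z)=\sum_{m\ge0}h_m\Big(\frac z4\Big)^m\Big(\log\frac4z+\gamma_m\Big).$$

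Here, with $\psi$ the digamma function,

$$h_m=\frac{\Gamma(m+\frac32)}{2\sqrt\pi\,m!^3\,\Gamma(\frac32-m)^2}>0,\qquad \gamma_m=3\psi(m+1)-\psi(m+\tfrac32)-2\psi(m-\tfrac12).$$

For $m\ge1$, concavity of $\psi$ gives $\gamma_m\ge3\psi(m+1)-3\psi(m+\frac16)>0$. Dropping the terms with $m\ge2$ therefore gives a lower bound. The remaining coefficients are

$$h_0=\frac1\pi,\qquad h_1=\frac3{8\pi},\qquad \gamma_0=6\log2-6,\qquad \gamma_1=6\log2+\frac13.$$

The Fourier series of $\log|1+de^{i\theta}|^2$ gives $\mathrm E\log Z=0$ and $\mathrm E\{Z\log Z\}=2d^2$. Also $\mathrm EZ=1+d^2$. Thus

$$2\pi D(1,1)\ge8\log2-6+\frac3{32}\Big[(1+d^2)\Big(8\log2+\frac13\Big)-2d^2\Big]\ge\frac{35}4\log2-\frac{191}{32}>0.09.$$

*Step 3: general $a,b$.* Step 2 implies $u_0<4$. If $W_{a,b}$ vanishes on $(0,u_0)$, then $D(a,b)>0$ at once. Otherwise, note that $W_{a,b}/W_{1,1}$ is nondecreasing on $(0,4)$, because $(a+b)^2\ge4$. Its value $r$ at $u_0$ is positive, and $(W_{a,b}(u)-rW_{1,1}(u))I(\sqrt u)\ge0$ almost everywhere. Hence $a^2b^2D(a,b)\ge rD(1,1)>0$.

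This proves the first claim. Since $f$ has at most a logarithmic singularity at zero, $I$ is integrable near zero, and $D$ is continuous by dominated convergence. Dividing (11) by $a-b$ and letting $a\downarrow b$ gives $F_{11}-F_{12}-F_1/b=2b^2D(b,b)>0$. $\square$

**Corollary 1.** *Every stationary vector is separating, belongs to $\mathcal E$, or is unstable.*

*Proof.* Sort the $k\ge2$ nonzero entries of a nonseparating stationary vector in decreasing order. If $k\le4$, Proposition 3 forces $a_1=a_2$. Then either $\mathbf a\in\mathcal E$, or $\mathbf e_1-\mathbf e_2$ is an unstable direction.

If $k\ge5$, take $\mathbf v=\mathbf e_1-a_1\mathbf a$. By (8), Proposition 2 and (2),

$$\mathbf v^{\mathrm T}\mathbf H\mathbf v=F_{11}=\lambda-I_k\ge\lambda-0.88\,a_1^2>\lambda(1-a_1^2)=\lambda\|\mathbf v\|^2.\qquad\square$$

## 4. Convergence of the Iterative Implementation

*Proof of Theorem 1(a).* We have $L=\|\mathbf g\|^2-2F+1$, so the origin is not a local minimizer. The minimum of $L$ along the ray through a unit vector $\mathbf a$ is $1-F(\mathbf a)^2$. A local minimizer therefore gives a local maximizer of $F$ on the sphere. By Proposition 3, each point of $\mathcal E$ is a strict local minimum of $F$ along the circle spanned by its two sources. Corollary 1 leaves only the separating vectors, at which $L=0$. $\square$

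*Proof of Theorem 1(b).* It suffices to study the map $\mathcal N(\mathbf a)=\nabla F(\mathbf a)/\|\nabla F(\mathbf a)\|$ on the real unit sphere.

*Every trajectory converges.* Write $\mathbf a'=\mathcal N(\mathbf a)$, and let $\operatorname{grad}F$ be the gradient along the sphere. Since $F$ is a norm, $F(\mathbf a')\ge\|\nabla F(\mathbf a)\|$ and $F(\mathbf a)=\|\nabla F(\mathbf a)\|\,\mathbf a^{\mathrm T}\mathbf a'$. Hence

$$F(\mathbf a')-F(\mathbf a)\ge\tfrac12\|\nabla F(\mathbf a)\|\,\|\mathbf a'-\mathbf a\|^2\ge\tfrac12\|\operatorname{grad}F(\mathbf a)\|\,\|\mathbf a'-\mathbf a\|.\tag{13}$$

So $F$ increases to a limit $F_\infty$. If this value is reached, the trajectory stops. Otherwise we use the standard Łojasiewicz argument.

Up to a constant, $F$ is the volume of a bounded semialgebraic set depending semialgebraically on $\mathbf a$. Such volumes are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [19]. Kurdyka's inequality for definable $C^1$ functions [20] then provides an increasing concave function $\chi\ge0$ such that

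$$\chi'(F_\infty-F)\,\|\operatorname{grad}F\|\ge1$$

wherever $F_\infty-F$ is positive and small. Together with (13), this eventually gives

$$\|\mathbf a'-\mathbf a\|\le2\chi(F_\infty-F(\mathbf a))-2\chi(F_\infty-F(\mathbf a')).$$

The trajectory thus has finite length and converges to a stationary vector.

*The order of the sources is preserved.* Apply the monotonicity of $\nabla F$ to $\mathbf a$ and to the vector with $a_i,a_j$ exchanged. This gives $(F_i-F_j)(a_i-a_j)\ge0$.

By Lemma 1 and $\mathbf a^{\mathrm T}\mathcal N(\mathbf a)>0$, the map $\mathcal N$ is a local $C^1$ diffeomorphism outside finitely many points. Preimages of null sets are therefore null. After discarding a null set and relabeling, we may assume $a_1>a_2>\dots>a_n$ at every iteration.

*The limit is not in $\mathcal E$.* Near $(\mathbf e_1+\mathbf e_2)/\sqrt2$ we have $|\sum_{j\ge3}a_js_j|\le a_2$. Condition on this modulus and apply Proposition 3 with $d=0$. It follows that $F_1/a_1>F_2/a_2$. The ratio $a_1/a_2>1$ then increases, and cannot tend to one.

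*Almost no trajectory has an unstable limit.* We follow the argument of [21]. At an unstable vector, the differential of $\mathcal N$ is $\mathbf H/\lambda$ restricted to $\mathbf a^\perp$, which has an eigenvalue greater than one. By the center-stable manifold theorem [22, Theorem III.7], the points whose trajectories stay in a suitable neighborhood lie on a submanifold of positive codimension. Countably many such neighborhoods cover the unstable vectors. The iterated preimages of the corresponding submanifolds form a null set.

By Corollary 1 the limit is separating, and by order preservation it is $\mathbf e_1$. Finally, $\nabla F(\mathbf e_1)=\mathbf e_1$, so the unnormalized moduli have the same limit. $\square$

## 5. Finite-Sample Results

We now transfer the instability to sample averages, in the spirit of [23]. The first lemma controls the case in which no source stands out.

**Lemma 3.** *There is an absolute $\eta\in(0,10^{-7})$ such that, if $\|\mathbf a\|=1$ and $\|\mathbf a\|_\infty\le\eta$, then $S$ has a density bounded by one and $\mu\ge2F(\mathbf a)-\frac12\|\mathbf a\|_\infty^2$.*

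*Proof.* By Laplace's method and (3), as $p\to\infty$,

$$p^{(m+1)/2}\int_0^\infty t^m|J_0(t)|^p\,\mathrm dt\to\int_0^\infty t^me^{-t^2/4}\,\mathrm dt.$$

The limit is $2$ for $m=1$ and $2\sqrt\pi$ for $m=2$.

The density of $S$ is at most $\frac1{2\pi}\int_0^\infty t\prod_i|J_0(a_it)|\,\mathrm dt$. Hölder's inequality with exponents $a_i^{-2}$ bounds this by $1/\pi+o(1)$ as $\eta\to0$. Likewise, exponents $(1-a_j^2)/a_i^2$ and the bound $|J_2(t)|\le t^2/8$ in (8) give $I_j\le(\sqrt\pi/4+o(1))a_j^2\le a_j^2/2$. Euler's identity yields $2F-\mu=\sum_ja_j^2I_j\le\frac12\|\mathbf a\|_\infty^2$. $\square$

Define

$$K_\varepsilon(\mathbf g,\mathbf v)=\mathrm E\{|\mathbf v^{\mathrm H}\mathbf s|^2/\max(|\mathbf g^{\mathrm H}\mathbf s|,\varepsilon)\}.$$

For the next proposition, $\hat{\mathrm E}$ may be the expectation under any finitely supported law with all $|s_j|=1$. Consider the following conditions, for all unit vectors $\mathbf g,\mathbf v\in\mathbb C^n$:

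B1) $\big|\hat{\mathrm E}|\mathbf v^{\mathrm H}\mathbf s|^2-1\big|\le\delta/n$ and $|\hat F(\mathbf v)-F(\mathbf v)|\le\delta/n$.

B2) $\hat K_\delta(\mathbf g,\mathbf v)\ge K_\delta(\mathbf g,\mathbf v)-\delta$. Also $\hat K_{\delta/n}(\mathbf g,\mathbf e_1)\ge K_{\delta/n}(\mathbf g,\mathbf e_1)-\delta/n$ if $\|\mathbf g\|_\infty\le\eta$.

B3) $\hat{\mathrm E}|\mathbf v^{\mathrm H}\mathbf s|^4\le3$. Also $\hat{\mathrm E}(\operatorname{Re}\,s_j^*\mathbf v^{\mathrm H}\mathbf s)^2\ge1/4$ if $v_j$ is real.

Under A1, the exact expectations in B3 are at most $2$ and at least $1/2$, respectively.

**Proposition 4.** *There is an absolute $\delta>0$ for which B1–B3 imply the following.*

*(a) Started within distance $1/250$ of a separating vector, the iteration converges geometrically to a vector separating the same source.*

*(b) Every local minimizer of $\hat L$ is separating.*

*Proof.* (a) After relabeling and a common phase rotation, write $\mathbf g=\mathbf e_1+\mathbf h$ with $h_1$ real and $\|\mathbf h\|\le1/250$. Put

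$$u=s_1^*\mathbf h^{\mathrm H}\mathbf s,\qquad \omega_1=s_1^*\omega,\qquad A=|1+u|-1,\qquad B=\operatorname{Re}(u\omega_1^*).$$

Since $|\omega_1-1|\le2|u|$, we have $\operatorname{Re}u\le A\le B\le\operatorname{Re}u+2|u|^2$. Also $|A|,|B|\le|u|$. Hence $A^2-2AB\le-(\operatorname{Re}u)^2+12|u|^3$.

The new output is $y^+=y-\Pi(y-\omega)$, where $\Pi$ is the orthogonal projection onto the span of the sources. Therefore

$$\hat{\mathrm E}|y^+-s_1|^2\le\hat{\mathrm E}\{|u|^2-2AB+A^2\}\le\big(\tfrac34+\delta+28\|\mathbf h\|\big)\|\mathbf h\|^2.$$

For $\delta\le0.01$, B1 gives $\|\mathbf g^+-\mathbf e_1\|^2\le0.9\|\mathbf h\|^2$. The distance to the circle $\{e^{i\theta}\mathbf e_1\}$ thus contracts, and each step is at most twice this distance. This proves (a).

(b) Let $\mathbf g$ be a local minimizer. No output value can vanish, since $-2\hat F$ would then have a concave corner at $\mathbf g$. So $\hat L$ is smooth there. Put $\hat{\mathbf C}=\hat{\mathrm E}\{\mathbf s\mathbf s^{\mathrm H}\}$ and $\hat{\mathbf K}=\hat{\mathrm E}\{\mathbf s\mathbf s^{\mathrm H}/|y|\}$.

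The first-order condition is $\hat{\mathbf K}\mathbf g=\hat{\mathbf C}\mathbf g$, which says that $\mathbf g$ is a fixed point. Adding the second derivatives along $\mathbf v$ and $i\mathbf v$ gives $2\hat{\mathbf C}-\hat{\mathbf K}\succeq0$. The Cauchy–Schwarz inequality for this matrix yields

$$\mathbf v^{\mathrm H}\hat{\mathbf K}\mathbf v\le2\mathbf v^{\mathrm H}\hat{\mathbf C}\mathbf v-|\mathbf v^{\mathrm H}\hat{\mathbf C}\mathbf g|^2/(\mathbf g^{\mathrm H}\hat{\mathbf C}\mathbf g).$$

Moreover, $\hat F(\mathbf v)\ge\operatorname{Re}\mathbf v^{\mathrm H}\hat{\mathbf C}\mathbf g$, with equality at $\mathbf v=\mathbf g$.

Write $\mathbf g=r\mathbf a$ with $r>0$ and $\|\mathbf a\|=1$. By B1, $r=F(\mathbf a)+O(\delta/n)$. By B1–B2, for all unit $\mathbf v$ and with absolute implied constants,

$$F(\mathbf v)\ge F(\mathbf a)\operatorname{Re}\mathbf v^{\mathrm H}\mathbf a-O(\delta),\tag{14}$$

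$$K_\delta(\mathbf a,\mathbf v)\le F(\mathbf a)(2-|\mathbf v^{\mathrm H}\mathbf a|^2)+O(\delta).\tag{15}$$

If $\|\mathbf a\|_\infty\le\eta$, taking for $\mathbf v$ the basis vector of the largest entry also gives

$$K_{\delta/n}(\mathbf a,\mathbf e_1)\le F(\mathbf a)(2-\|\mathbf a\|_\infty^2)+O(\delta/n).\tag{16}$$

These inequalities involve only the law in A1. We may therefore take $a_1\ge a_2\ge\dots\ge0$ in them.

*Case $a_1\ge1-\eta$.* Then $\mathbf g$ lies within $2\sqrt{2\eta}+O(\delta)<1/250$ of a separating vector. Being a fixed point, it is separating by (a).

*Case $a_1\le\eta$.* The density bound in Lemma 3 gives $K_{\delta/n}(\mathbf a,\mathbf e_1)\ge\mu-2\pi\delta/n$. Then Lemma 3 and (16) give $(F(\mathbf a)-\frac12)a_1^2=O(\delta/n)$. For small $\delta$ this contradicts (2) and $a_1^2\ge1/n$.

*Case $\eta\le a_1\le1-\eta$.* Suppose that (14)–(15) had such solutions along a sequence $\delta\to0$, in arbitrary dimensions. Pad them with zeros and pass to a coordinatewise limit, again denoted $\mathbf a$. Let $\nu^2=1-\sum_ja_j^2$.

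The $j$th entry of each vector is at most $j^{-1/2}$. By the central limit theorem, the outputs converge in law, jointly with any finite set of sources, to

$$S=\sum_ja_js_j+\nu G,$$

where $G$ is an independent standard circular Gaussian variable. Their second moments equal one, so their first absolute moments converge to $\lambda=\mathrm E|S|$.

Apply (14) to perturbations of one coordinate and pass to the limit. This gives $\mathrm E|S+\tau s_j|\ge\lambda(1+\tau a_j)$ for all real $\tau$, so $F_j=\lambda a_j$. In (15), pass to the limit at a fixed truncation level, and then remove the truncation. For finitely supported real unit vectors $\mathbf v$, we obtain

$$\mathrm E\{|\mathbf v^{\mathrm T}\mathbf s|^2/|S|\}\le\lambda\big(2-(\mathbf v^{\mathrm T}\mathbf a)^2\big).\tag{17}$$

The choice $\mathbf v=\mathbf e_1$ shows that $\mu<2\lambda$. Each remaining possibility is now contradictory.

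- If $\nu>0$, Euler's identity gives $\partial_\nu\mathrm E|S|=\lambda\nu$. Gaussian integration by parts gives $\partial_\nu\mathrm E|S|=\nu\mu/2$. Thus $\mu=2\lambda$.
- If $\nu=0$ and infinitely many $a_j$ are positive, (8) holds with the same proof. Then $2\lambda-\mu=I_j$, which tends to zero as $j\to\infty$ by dominated convergence.
- Otherwise $\mathbf a$ is a finite nonseparating stationary vector. It is not in $\mathcal E$, where $\mu=\infty$. By Corollary 1 and (4), the left side of (17) exceeds $2\lambda$ for some $\mathbf v$.

This case is therefore impossible for all $\delta$ below an absolute constant. $\square$

*Proof of Theorem 2.* (a) Fix $\delta$ as in Proposition 4. The functions averaged in B1–B3 are Lipschitz in $(\mathbf g,\mathbf v)$ with constants $n^{O(1)}$. It suffices to verify the conditions, with half their tolerances, on nets of $e^{O(n\log n)}$ points. Below, $c>0$ denotes absolute constants.

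The variable $\mathbf v^{\mathrm H}\mathbf s$ is sub-Gaussian with an absolute constant, and $|\mathbf v^{\mathrm H}\mathbf s|^4\le n^2$. At one net point, Bernstein's inequality bounds the failure probability by $2e^{-cT/n^2}$ for each part of B1 and for the first part of B3.

The other conditions are lower bounds on averages of variables $X\ge0$, for which

$$P(\hat{\mathrm E}X\le\mathrm EX-\tau)\le\exp\big(-T\tau^2/(2\mathrm EX^2)\big).$$

In the second part of B2, $\tau=\delta/(2n)$ and the density bound of Lemma 3 gives $\mathrm EX^2=O(\log n)$. In the remaining conditions, $\tau$ is an absolute constant and $\mathrm EX^2=O(1)$. The total failure probability is at most

$$\exp\big(O(n\log n)-cT/(n^2\log n)\big),$$

which is below $e^{-n}$ for large $C$. Proposition 4(b) applies, and $\hat L=0$ at every separating vector.

(b) Almost surely, $\hat{\mathbf C}\to\mathbf I$, $\hat F\to F$ locally uniformly, and B1–B3 hold for all large $T$. Subgradients of convex functions converge to the gradient of a differentiable limit [24, Theorem 24.5]. Each fixed sample iterate therefore tends to the corresponding exact iterate. Choose an exact iterate within $1/500$ of its limit and apply Proposition 4(a). $\square$

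**Remark.** For fixed $n$, the law of $n$ independent equiprobable $M$-PSK symbols converges weakly to the law in A1 as $M\to\infty$. It therefore satisfies B1–B3 for all $M\ge M_0(n)$. The exact amplitude cost of such sources has no spurious local minimum either.

## 6. Discussion

Theorem 1 applies directly to the real algorithm of [1] when the sources are sinusoids $\sqrt2\cos\theta_j$ with independent uniform phases. In that case $\mathrm E|\mathbf g^{\mathrm T}\mathbf s|=\frac{2\sqrt2}\pi F(\mathbf g)$, and

$$\mathrm E\{\mathbf s\mid\mathbf g^{\mathrm T}\mathbf s>0\}=\tfrac{2\sqrt2}\pi\nabla F(\mathbf g).$$

The normalized iteration is again $\mathcal N$. With exact expectations, and outside a null set of first iterates, the prior support estimate only decides which source is extracted: it is the one most correlated with the indicator of that estimate. The total interference in the first output may be much stronger than that source.

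The conclusion does not follow from the constant modulus alone. For three binary sources, the update equals $(1,1,1)/2$ throughout a neighborhood of that point, which is thus a spurious attractor and a local minimum of the cost.

Nor does it follow from Schur monotonicity. At $\mathbf a=(1,1,c)$, eqns. (5) and (12) give $F_3/c\to\infty$ as $c\to0$, while $F_1\le1$. A weak third source therefore gains on two strong ones before it is eventually rejected.

Additive noise and small alphabets such as QPSK are not covered. The constant $C$ and the order $M_0(n)$ come from compactness arguments and are not explicit. The sample size in Theorem 2(a) is not claimed to be optimal, and the sample size needed in Theorem 2(b) may depend on the initial vector.

## 7. Conclusions

For noiseless mixtures of any number of independent sources uniform on the unit circle, the complex conditional-mean extractor, or LS-CMA, has no spurious attractor under exact expectations. It captures the initially strongest source from almost every starting point. With high probability, its sample cost is free of spurious local minima once $T\ge Cn^3\log^2n$ independent snapshots are available. The effect of noise and the smallest PSK order with the same property remain open.
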